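# A short proof of exponential convergence of PI distributed optimization for heterogeneous linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu, Li and Xie (2021) proved that a proportional-integral (PI) controller drives the outputs of heterogeneous linear agents exponentially to the minimizer of a sum of smooth, strongly convex costs. This note gives a simpler proof of their theorem under the same hypotheses. When the proportional and integral terms are merged into one variable, the output dynamics become two equations whose inner product is an exact energy identity. The dissipation bounds each term of the energy, and exponential decay follows. No parameter is tuned and no block matrix is analyzed. The same computation recovers their theorem on periodic communication and allows asynchronous sampling.

## 1. Introduction

In the optimal output consensus problem, agents with private costs exchange outputs with their neighbors in order to agree on the minimizer of the total cost. The main theorem of Li et al. (2021, Theorem 1) states that a PI law achieves this exponentially fast for heterogeneous linear agents on a connected undirected graph. Under that law the outputs follow the algorithm of Kia et al. (2015), so the substance of the theorem is the decay estimate for that algorithm.

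The difficulty is that the natural quadratic energy has no dissipation in the integrator state. Kia et al. (2015, Theorem 6) and Li et al. (2021) add a cross term. Their Lyapunov function contains a generalized inverse of the Laplacian and a free weight, which must make the function positive and also absorb the indefinite part of its derivative. Cross terms are used for related primal-dual flows by Qu and Li (2019) and Centorrino et al. (2026). Other approaches rely on metric subregularity (Liang et al., 2019), on the Lagrange dual function (Ozaslan et al., 2024), or on integral quadratic constraints and the Kalman–Yakubovich–Popov lemma (Li and Nagahara, 2024).

The work closest in method is that of Niederländer and Cortés (2016), whose Lyapunov function is an augmented Lagrangian plus a squared distance; see also Zeng et al. (2017). The energy used below is an endpoint case of their function, written in other variables. Their route from it to exponential decay passes through three block matrices, two Schur complements, generalized Hessians and a compactness argument. Remark 2 gives the precise relation.

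This note makes two contributions.

1) It gives a short, self-contained proof of Theorem 1 of Li et al. (2021). One substitution makes the energy a sum of nonnegative terms and yields its derivative in one line. The energy is then compared directly with its dissipation, which removes the matrix analysis.

2) It derives their Theorem 2, on periodic communication, from the same computation, for their full range of periods and without a common clock. Their event-triggered variant is a separate result and is not treated here.

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the proofs. Section 5 tests the rate on explicit solutions, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product and $I_q$ for the identity on $\mathbb R^q$. A vector $v\in\mathbb R^{Nq}$ has blocks $v_i\in\mathbb R^q$, and we write $v=\operatorname{col}(v_1,\dots,v_N)$.

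### 2.2. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N$ nodes, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. The symmetric matrix $\mathbf L=L\otimes I_q$ satisfies

$$
(\mathbf Lv)_i=\sum_j a_{ij}(v_i-v_j),\qquad v^\top\mathbf Lv=\frac12\sum_{i,j}a_{ij}\|v_i-v_j\|^2 .
$$

Its kernel therefore consists of the vectors with equal blocks, and its range consists of the vectors whose blocks sum to zero. Let $\lambda_2$ be its smallest positive eigenvalue and $\lambda_N$ its largest eigenvalue. Every eigenvalue $\lambda$ satisfies $0\le\lambda\le\lambda^2/\lambda_2$, so

$$
0\le v^\top\mathbf Lv\le\|\mathbf Lv\|^2/\lambda_2 . \tag{1}
$$

For $N=1$ we have $\mathbf L=0$, and $1/\lambda_2$ is read as $0$.

## 3. Problem Formulation

Agent $i$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{p_i}$ and output $y_i\in\mathbb R^q$, related by

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i . \tag{2}
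$$

It also has a private cost $f_i:\mathbb R^q\to\mathbb R$. The outputs should approach the solution of

$$
\min\ f(y):=\sum_{i=1}^N f_i(y_i)\quad\text{subject to}\quad y_1=\dots=y_N . \tag{3}
$$

The hypotheses are those of Li et al. (2021), except that controllability of $(A_i,B_i)$ is not needed.

**Assumption 1.** The graph $\mathcal G$ is connected and undirected.

**Assumption 2.** Each $f_i$ has a $w_i$-Lipschitz gradient. Put $\overline w=\max_i w_i$.

**Assumption 3.** Each $f_i$ is strongly convex with constant $m_i>0$, that is, $(v-v')^\top(\nabla f_i(v)-\nabla f_i(v'))\ge m_i\|v-v'\|^2$ for all $v,v'\in\mathbb R^q$. Put $\underline m=\min_i m_i$.

**Assumption 4.** Each $C_iB_i$ has rank $q$.

By strong convexity, $\sum_i f_i$ has a unique minimizer $y^*\in\mathbb R^q$, and $\sum_i\nabla f_i(y^*)=0$. Thus $\bar y=\operatorname{col}(y^*,\dots,y^*)$ solves (3). By Assumption 4, $C_iB_i$ is surjective, so there are matrices $K_{\alpha_i}$ and $K_{\beta_i}$ with

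$$
C_iB_iK_{\alpha_i}=C_iA_i,\qquad C_iB_iK_{\beta_i}=I_q . \tag{4}
$$

## 4. Main Results

### 4.1. Continuous Communication

For any gains satisfying (4), the controller of Li et al. (2021) is

$$
\begin{aligned}
u_i&=-K_{\alpha_i}x_i-K_{\beta_i}\big(\nabla f_i(y_i)+(\mathbf Ly)_i+\eta_i\big),\\
\dot\eta_i&=(\mathbf Ly)_i,\qquad \eta_i(0)=0 .
\end{aligned}\tag{5}
$$

The closed loop has a globally Lipschitz right-hand side, so it has a unique solution on $[0,\infty)$. By (4), the outputs obey

$$
\dot y=-\nabla f(y)-\mathbf Ly-\eta,\qquad \eta(t)=\int_0^t\mathbf Ly(s)\,ds . \tag{6}
$$

**Theorem 1.** *Let Assumptions 1–4 hold. For every initial state of (2) under the controller (5), there is a constant $M$ such that*

$$
\|y_i(t)-y^*\|\le M\exp(-t/c)\qquad(t\ge0,\ i=1,\dots,N),
$$

*where*

$$
c=2+\frac1{\underline m}+\frac{1+\overline w^2/\underline m}{\lambda_2}.
$$

**Proof.** Put

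$$
\rho=y-\bar y,\qquad h=\nabla f(y)-\nabla f(\bar y),\qquad D=f(y)-f(\bar y)-\nabla f(\bar y)^\top\rho .
$$

Then $\dot D=h^\top\dot\rho$. Also $0\le D\le\rho^\top h$, because $f$ lies above its tangent planes at $\bar y$ and at $y$.

The blocks of $\nabla f(\bar y)$ sum to zero, so $\nabla f(\bar y)=\mathbf Lb$ for some $b$. Set $z=b+\rho+\int_0^t\rho\,ds$. Since $\mathbf Ly=\mathbf L\rho$, equation (6) and the definition of $z$ give

$$
\dot\rho+h=-\mathbf Lz,\qquad \dot\rho+\rho=\dot z . \tag{7}
$$

The inner product of these two equations is $\|\dot\rho\|^2+\rho^\top h+\rho^\top\dot\rho+h^\top\dot\rho=-z^\top\mathbf L\dot z$. In other words,

$$
\dot V=-2W,\qquad\text{where}\quad V=\|\rho\|^2+2D+z^\top\mathbf Lz,\quad W=\|\dot\rho\|^2+\rho^\top h . \tag{8}
$$

Now $W$ bounds each term of $V$. We have $D\le W$, and strong convexity gives $\|\dot\rho\|^2+\underline m\|\rho\|^2\le W$. By (1), (7) and the Cauchy–Schwarz inequality,

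$$
z^\top\mathbf Lz\le\frac{\|\dot\rho+h\|^2}{\lambda_2}\le\frac{(\|\dot\rho\|+\overline w\|\rho\|)^2}{\lambda_2}\le\frac{1+\overline w^2/\underline m}{\lambda_2}\,W . \tag{9}
$$

Hence $V\le cW$, so $\dot V\le-2V/c$, and $\|\rho(t)\|^2\le V(t)\le V(0)\exp(-2t/c)$. ∎

**Remark 1.** The proof also gives the global exponential stability of the pair $(y,\eta)$ obtained by Li et al. (2021). The integrator error $\sigma=\eta+\nabla f(\bar y)$ equals $\mathbf Lz-\mathbf L\rho$, so

$$
\|\sigma\|\le(\sqrt{\lambda_N}+\lambda_N)\sqrt V,\qquad V\le(1+2\overline w)\|\rho\|^2+\|\sigma+\mathbf L\rho\|^2/\lambda_2 .
$$

Thus $V$ lies between two fixed positive multiples of $\|\rho\|^2+\|\sigma\|^2$. As in that paper, nothing is asserted about the components of $x_i$ in $\ker C_i$.

**Remark 2.** Write $\mathbf L=T^\top T$ with $T$ of full row rank, and put $\eta=T^\top\nu$. Then (6) is the saddle-point flow of $f(y)+\nu^\top Ty+\|Ty\|^2/(2\mu)$ at $\mu=1$. Niederländer and Cortés (2016, Theorem 3.6) treat $0<\mu<1$. Setting $\mu=1$ in their function (3.1) and in its derivative gives $V/2$ and $-W$, so the energy itself is due to them. Multiplying by $\dot\rho+\rho$ is the classical device behind the Popov criterion (Khalil, 2002, Section 7.1). The simplification here consists of the form (7) and the direct bound $V\le cW$.

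**Remark 3.** A convex function with $\overline w$-Lipschitz gradient satisfies $\|h\|^2\le\overline w\,\rho^\top h$ (Nesterov, 2004, Theorem 2.1.5). With this extra fact, Cauchy–Schwarz gives $\|\dot\rho+h\|^2\le(1+\overline w)W$ in (9). Theorem 1 then holds with $c$ replaced by

$$
c'=2+\frac1{\underline m}+\frac{1+\overline w}{\lambda_2}.
$$

Section 5 shows that the rate $1/c'$ is optimal up to a factor of $5$ when $\overline w\ge1$.

### 4.2. Periodic Communication

Let agent $i$ broadcast at times $0=t_0^i<t_1^i<\cdots$ tending to infinity, and put $\hat y_i(t)=y_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$. The sampled controller is (5) with $\mathbf L\hat y$ in place of $\mathbf Ly$ in both lines. Solving between consecutive broadcasts gives a unique continuous, piecewise $C^1$ solution on $[0,\infty)$. Periodic communication is the case $t_k^i=k\Delta$.

**Theorem 2.** *Let Assumptions 1–4 hold, and put*

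$$
\theta=\sqrt{1+\overline w^2/\underline m}+\lambda_N\sqrt{1+1/\underline m}.
$$

*If $t_{k+1}^i-t_k^i\le\Delta<1/\theta$ for all $i$ and $k$, then under the sampled controller every $y_i(t)$ converges to $y^*$ exponentially.*

**Proof.** Let $e=\hat y-y$ and $z=b+\rho+\int_0^t(\rho+e)\,ds$, and define $V$ and $W$ as in (8). Equations (7) become

$$
\dot\rho+h+\mathbf Le=-\mathbf Lz,\qquad \dot\rho+\rho+e=\dot z . \tag{10}
$$

As in (9), we have $\|\dot\rho+h\|^2\le(1+\overline w^2/\underline m)W$ and $\|\dot\rho+\rho\|^2\le(1+1/\underline m)W$. Taking the inner product of the equations (10) therefore gives, between broadcasts,

$$
\begin{aligned}
\dot V&=-2W-2e^\top(\dot\rho+h)-2e^\top\mathbf L(\dot\rho+\rho)-2e^\top\mathbf Le\\
&\le-2W+2\theta\|e\|\sqrt W\le-W+\theta^2\|e\|^2 .
\end{aligned}
$$

Moreover $\|\mathbf Lz\|^2\le2\|\dot\rho+h\|^2+2\lambda_N^2\|e\|^2$. The termwise bounds on $V$ now give $V\le c_1(W+\|e\|^2)$ with $c_1=2c+2\lambda_N^2/\lambda_2$.

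Each $-e_i(t)$ is the integral of $\dot\rho_i$ since the last broadcast of agent $i$. By Cauchy–Schwarz, $\|e(t)\|^2\le\Delta\int_{\max\{0,t-\Delta\}}^tW\,ds$. Exchanging the order of integration, we obtain for every $\gamma>0$

$$
\int_0^t\exp(\gamma s)\|e\|^2\,ds\le\Delta^2\exp(\gamma\Delta)\int_0^t\exp(\gamma s)W\,ds .
$$

Integrating the derivative of $\exp(\gamma t)V(t)$ yields

$$
\exp(\gamma t)V(t)-V(0)\le\Big[\gamma c_1-1+(\gamma c_1+\theta^2)\Delta^2\exp(\gamma\Delta)\Big]\int_0^t\exp(\gamma s)W\,ds .
$$

As $\gamma\to0$, the bracket tends to $\theta^2\Delta^2-1<0$. Hence $\|\rho(t)\|^2\le V(0)\exp(-\gamma t)$ for some $\gamma>0$. ∎

**Remark 4.** Theorem 2 of Li et al. (2021) allows periods up to

$$
\tau_0=\frac1{\overline w+1}\ln\Big(1+\frac{(\overline w+1)\epsilon}{\overline w+1+\sqrt2\lambda_N(1+\epsilon)}\Big),
$$

where $\epsilon=\big(8\xi^2+8(\xi-1)^2\big)^{-1/2}$ and $\xi>(4\overline w^2+2\lambda_N^2+1)/(8\underline m)$. All these periods are covered above. Indeed, $\overline w^2/\underline m<2\xi$ and $1/\underline m<8\xi$, while

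$$
\epsilon^{-2}=1+4\xi+(4\xi-\tfrac52)^2+\tfrac34>1+4\xi .
$$

Hence $\theta<(1+\sqrt2\lambda_N)/\epsilon$. The inequality $\ln(1+s)\le s$ then gives $\tau_0<\epsilon/(1+\sqrt2\lambda_N)<1/\theta$.

## 5. Examples

Fix a graph with $N\ge2$ and bounds $0<\underline m\le\overline w$ with $\overline w\ge1$. Two explicit solutions of (6) limit the rate that can be guaranteed for all costs satisfying these bounds. In both, $y^*=0$.

**Example 1.** Take $f_i(v)=\underline m\|v\|^2/2$ and equal nonzero initial outputs. Then $y(t)=\exp(-\underline mt)\,y(0)$.

**Example 2.** Take $f_i(v)=\overline w\|v\|^2/2$, and let $y(0)$ be an eigenvector of $\mathbf L$ for $\lambda_2$. Then $y(t)=\phi(t)y(0)$, where

$$
\ddot\phi+(\overline w+\lambda_2)\dot\phi+\lambda_2\phi=0,\qquad\phi(0)=1,\qquad\dot\phi(0)=-(\overline w+\lambda_2).
$$

The polynomial $r^2-(\overline w+\lambda_2)r+\lambda_2$ is nonpositive at $r=1$ and at $r=\lambda_2/\overline w$. Its roots are therefore real, say $0<r_1\le r_2$, with $r_1\le\min\{1,\lambda_2/\overline w\}$. Since $\dot\phi(0)=-(r_1+r_2)\ne-r_2$, the solution is not $\exp(-r_2t)$, and its decay exponent is $r_1$.

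Thus no uniform rate can exceed $r^*=\min\{1,\underline m,\lambda_2/\overline w\}$. The rate in Remark 3 satisfies $1/c'\ge r^*/5$.

## 6. Results

The exponential convergence theorem of Li et al. (2021) follows by multiplying the two equations (7) and bounding the three terms of the resulting energy by its dissipation. The argument uses only the assumed bounds on the costs, the tangent inequality for convex functions, Cauchy–Schwarz and the spectral bound (1). It gives an explicit rate and extends to periodic and asynchronous sampling.

Symmetry of the Laplacian is what makes $z^\top\mathbf L\dot z$ a total derivative, so directed networks would require a further idea.
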